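# OPTIMAL TRUSS LAYOUTS FOR LINE LOADS NEED NOT BE COMPUTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement of the ground structure in truss topology design leads to Michell's convex problem of optimal layout. This paper considers that problem for one load case in a fixed rectangle supported along two opposite sides. The load is a finite sum of uniform line loads with rational data, which may act in the interior. It is shown that no algorithm can find, for all such loads, a design within a certain fixed distance of an optimal one. It is also shown that there is a single such load for which optimal designs exist but none is computable. For this load the optimal compliances on regular ground structures converge at an algebraic rate, while the designs returned by any exact solver approach the optimal set at no computable rate. In the same class of loads it is undecidable whether the optimal compliance equals 1, whether the optimal design is unique, and whether a unique optimal design places material in a given region.

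**Key words.** truss topology design, Michell trusses, ground structures, computability

**AMS subject classifications.** 74P05, 90C25, 03D35, 03D78

## 1. Introduction

The layout of stiff, light trusses has been studied along two lines. The analytical line begins with Michell [14]. It admits continua of bars and has produced a large collection of exact solutions; see Hemp [10] and Lewiński, Sokół, and Graczykowski [12]. The numerical line begins with Dorn, Gomory, and Greenberg [9]. It selects bars from a finite *ground structure*, in the expectation that a fine enough ground structure will reveal the optimal layout.

Ben-Tal and Bendsøe [3] reduced the stiffness problem on a ground structure to a convex problem in the displacements. They suggested that, with this reduction, a dense set of nodes could take the place of an optimization of node positions. Their experiments [3, §7] also contain a warning. Under refinement the compliance changed little while the topology changed considerably. The compliance was insensitive to changes in the design, and optimal designs appeared not to be unique. In this paper we ask how fine the ground structure must be for the *design*, and not only its compliance, to be nearly optimal. We show that in general this cannot be determined, and that no other method can do better.

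We work in the rectangle
$$\Omega=[0,2]\times[-3,3],\qquad\text{supported on }\ \Gamma=\{0,2\}\times[-3,3].$$
Points are written $(x,y)$. Young's modulus and the total volume are set to 1. For a bar $i$ with end points $a,b$, a nodal displacement $u$ produces the strain $\varepsilon_i(u)=(u(a)-u(b))\cdot(a-b)/|a-b|^2$. With bar volumes $t_i$ and nodal load $f$, the problem of [3] with free design variables is, up to a factor 2,
$$(P)\qquad \min_{t_i\ge0,\ \sum t_i=1}\ \sup_u\Big\{2f\cdot u-\sum_i t_i\,\varepsilon_i(u)^2\Big\}.$$

To remove the ground structure, let $\mathbb P$ be the set of unit vectors $\xi$ modulo sign. A *design* is a probability measure $\mu$ on $\Omega\times\mathbb P$; it records where the material lies and in which direction the bars run. A finite truss defines a design by spreading each $t_i$ uniformly along its bar. Let $\mathcal W$ be the space of vector fields that are smooth near $\Omega$ and vanish on $\Gamma$, and let $e(w)=(\nabla w+\nabla w^T)/2$. For a load $f$, that is, a finite vector measure on $\Omega$, the *compliance* of $\mu$ is
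$$c(\mu,f)=\sup_{w\in\mathcal W}\Big\{2\langle f,w\rangle-\int(\xi\cdot e(w)\xi)^2\,d\mu\Big\}.$$
Michell's problem in compliance form is
$$(M)\qquad c(f)=\min_\mu c(\mu,f).$$
The compliance is convex and weakly lower semicontinuous in $\mu$, so the set $\operatorname{Opt}(f)$ of minimizers is nonempty, convex, and compact. Formulations by measures are due to Bouchitté and Buttazzo [6] and Bouchitté, Gangbo, and Seppecher [7]. Michell's problem also arises as the small-volume limit of plane shape optimization [1].

Designs are compared in the Kantorovich distance
$$\operatorname{dist}(\mu,\mu')=\sup\Big\{\int\psi\,d(\mu-\mu'):\ \psi\text{ is 1-Lipschitz on }\Omega\times\mathbb P\Big\},$$
where the metric on $\Omega\times\mathbb P$ is distance plus angle. This distance metrizes weak convergence, so thin bars and small shifts of bars count for little.

A load is called *polygonal* if it is a finite sum of uniform line loads, each having a rational resultant and acting on a segment in $\Omega$ with rational end points. A finite truss is *rational* if its nodes and bar volumes are rational. Both are finite lists of integers, and "algorithm" has its ordinary meaning of a Turing machine.

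Noncomputable solutions are known elsewhere in analysis. Specker [21] found a computable function with no computable maximizer, and Neumann [16] gave related convex examples in the Hilbert cube. Pour-El and Richards [17] treated the wave equation, and Boche, Pohl, and Poor [4] the Dirichlet problem. In these examples the data are themselves generated by a program, and the difficulty is placed in the data. Bastounis, Hansen, and Vlačić [2] and Lee, Boche, and Kutyniok [11] showed that optimizers of finite convex programs cannot in general be computed from approximations of the data. For linear programs with exact rational data, which include $(P)$, that obstruction disappears.

In $(M)$ with a polygonal load the data are exact and finite, and the functional is fixed. The computation must therefore be carried out by the optimal structure itself. The closest precedent in this respect is the undecidability of ray tracing, due to Reif, Tygar, and Yoshida [18], which involves no optimization. In the theory of trusses, Bouchitté, Mattei, Milton, and Seppecher [8] construct cable webs that support prescribed sets of loads. There the web is chosen, whereas we may choose only the load. For the related grillage problem, Bołbotowski and Bouchitté [5] obtain an optimal transport formulation, and they note that none is known for Michell's problem. We know of no earlier unsolvability result for $(M)$.

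## 2. Summary of results

All statements refer to the rectangle $\Omega$, the supports $\Gamma$, and a single polygonal load. The main result (Theorem 2) has two parts.

* There is an $\varepsilon_0>0$ such that no algorithm finds, for every polygonal load $f$, a rational truss within distance $\varepsilon_0$ of $\operatorname{Opt}(f)$.
* There is one polygonal load $f^*$ such that no algorithm finds, for every $j$, a rational truss within distance $2^{-j}$ of $\operatorname{Opt}(f^*)$.

The algorithm has unlimited time, and it may aim at a different optimal design for each $j$. Theorem 3 shows that three exact questions are undecidable: the value of the compliance, uniqueness of the optimal design, and the presence of material in a given region when the optimal design is unique.

In §6 we return to ground structures. On the grid of spacing $h$ with all connections, the optimal compliance is within $O(h^{1/12})$ of $c(f)$, and the optimal trusses approach $\operatorname{Opt}(f)$. For $f^*$, and for trusses selected by any algorithm, the second convergence has no computable rate (Theorem 4).

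These results follow from a realization theorem (Theorem 1). Consider finitely many rational linear inequalities between translates and dilates of unknown bounded functions of one variable, with a dilation ratio from a certain fixed sequence. If the system is solvable, its solution set is affinely isomorphic to $\operatorname{Opt}(f)$ for a polygonal load $f$. The unknown functions appear as densities of bars.

The mechanism is the following. In §3 we construct a piecewise affine displacement field with principal strains $\pm1$, which confines the bars to two directions in each of finitely many cells. A self-stress entering at the left support splits at the interfaces between cells, much as a wave does in a layered medium. Parallel layers produce translated copies of it, and two wedges produce dilated copies. By Michell's criterion the force in a bar has the sign of its strain. In §4 the load is chosen so that these sign conditions become the given inequalities. In §5 the inequalities are made to encode Diophantine equations.

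These are worst-case results. The number $\varepsilon_0$ is small, the loads are specially constructed, and Theorem 2 uses loads with many optimal designs. We make no claim for point loads, for loads confined to the boundary, or for a single line of support.

## 3. A layered Michell field

Let $\alpha=2\arctan(1/100)$, so that $\cos\alpha$ and $\sin\alpha$ are rational. For $\epsilon\in\{0,1,-1\}$, *frame* $\epsilon$ is the pair $p_\epsilon,q_\epsilon$ obtained by rotating $(1,1)$ and $(1,-1)$ through the angle $\epsilon\alpha$. Put
$$E_\epsilon=\tfrac12(p_\epsilon p_\epsilon^T-q_\epsilon q_\epsilon^T).$$
This matrix has eigenvalue $1$ along $p_\epsilon$ and $-1$ along $q_\epsilon$. With $\kappa=10199/9799<1.05$, the slopes of $p_1,q_1$ are $\kappa,-1/\kappa$, and those of $p_{-1},q_{-1}$ are $1/\kappa,-\kappa$. We use the rational constants
$$\Lambda=\frac{100+\kappa}{101},\quad k=\frac{\kappa+1/\kappa}{\Lambda},\quad W=\frac k4,\quad \lambda=1-\frac{k}{101},\quad\rho=\lambda^2. \tag{3.1}$$
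They satisfy $2<k<2.01$ and $0.98<\lambda<0.99$.

Let $n$ be odd, and let $\omega_1,\dots,\omega_n$ be positive rationals with $\sum\omega_i\le1/10$. Put $x_0=1/2$ and $x_i=x_{i-1}+\omega_i/k$, so that $x_n<0.55$. We cut the left half of $\Omega$ into the following cells.

| Cell | Left boundary | Right boundary | Frame |
|---|---|---|---|
| $C_1$ | $x=0$ | $x=1/10$ | $0$ |
| $C_2$ | $x=1/10$ | $S_1$ | $0$ |
| $C_3$ (layer $0$) | $S_1$ | $x=x_0$ | $1$ |
| $C_{3+i}$ (layer $i$, $1\le i\le n$) | $x=x_{i-1}$ | $x=x_i$ | $(-1)^i$ |
| $C_{n+4}$ (layer $n+1$) | $x=x_n$ | $S_2$ | $1$ |
| $C_{n+5}$ | $S_2$ | $x=9/10$ | $0$ |
| $C_{n+6}$ | $x=9/10$ | $x=1$ | $0$ |

Here $S_1$ is the line $100x+y=101/4$. To define $S_2$, start at the origin, follow the direction $p$ of each cell up to $x=x_n$, and continue along $p_1$ to the abscissa $x_n+\lambda/4$. Then $S_2$ is the parallel to $S_1$ through the point reached. Inside $\Omega$, the line $S_1$ lies in $0.2<x<0.3$ and $S_2$ lies in $0.7<x<0.85$. Layers $0$ and $n+1$ will be called the *wedges*.

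The right half of $\Omega$ is a translate of the left half: $C_{n+6+j}=C_j+(1,0)$, with the same frame as $C_j$. The interfaces between consecutive cells are called *chords*. They are disjoint rational segments joining the bottom of $\Omega$ to the top. A cell includes its top and bottom edges, but no point of a chord or of $\Gamma$. Cell $C_j$ is given the *sign* $\varsigma_j=(-1)^{j-1}$. Since $n$ is odd, corresponding cells in the two halves have opposite signs.

**LEMMA 1.** *There is a continuous field $u$ on $\Omega$ that vanishes on $\Gamma$ and is affine on each cell $C_j$, with $e(u)=\varsigma_jE_\epsilon$, where $\epsilon$ is the frame of $C_j$.*

*Proof.* The strain $E_\epsilon$ stretches the direction of angle $\vartheta$ by $\cos(\pi/2+2\epsilon\alpha-2\vartheta)$. Along $S_1$ and $S_2$ we have $\vartheta=\pi/2+\alpha/2$, and the adjacent strains $-E_0$ and $E_1$ both give $\sin\alpha$. Along a vertical line, $E_1$ and $-E_{-1}$ both give $\sin2\alpha$, and $\pm E_0$ give $0$. Thus the prescribed strain jump across each chord has zero tangential component. If $\nu$ is the unit normal pointing to the right, the jump is therefore the symmetric part of $a\nu^T$ for a unique vector $a$, which depends linearly on the jump.

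Start with $u=(0,2x)$ in $C_1$, and continue $u$ across the chords of the left half with the gradient jumps $a\nu^T$. The strain jumps on $S_1$ and $S_2$ sum to zero, and so do those on the vertical chords with $x<1$. Hence $\nabla u$ is the same in $C_{n+6}$ as in $C_1$, and $u$ equals a constant $u^*$ on $x=1$. Put $u(x+1,y)=u^*-u(x,y)$ for $0\le x\le1$. This field is continuous, has the required strains, and vanishes on $x=2$. □

A matrix-valued measure $\sigma$ is called *aligned* if it is concentrated on the cells and has in each cell the form
$$\sigma=\sigma^+pp^T+\sigma^-qq^T,$$
where $p,q$ is the frame of the cell and $\sigma^\pm$ are finite signed measures. It is *admissible* if, in addition,
$$\varsigma_j\sigma^+\ge0,\qquad\varsigma_j\sigma^-\le0\qquad\text{in every }C_j. \tag{3.2}$$
For such $\sigma$, let $\mu(\sigma)$ be the measure that places the material $2|\sigma^+|$ in direction $p$ and $2|\sigma^-|$ in direction $q$. We say that $\sigma$ *carries* $f$ if $\int e(w):d\sigma=\langle f,w\rangle$ for all $w\in\mathcal W$. A *self-stress* is a stress that carries the zero load.

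The next lemma is Michell's criterion for the field $u$. We give the proof because we need to describe all optimal designs, including possibly singular ones.

**LEMMA 2.** *Let $\langle f,u\rangle=1$. Then $c(f)\ge1$. The designs with $c(\mu,f)=1$ are exactly the measures $\mu(\sigma)$ for which $\sigma$ is admissible and carries $f$.*

*Proof.* On $\Omega$, the field $u$ is an affine field plus $\sum_ja_j\max(\ell_j,0)$, where $\ell_j$ is an affine function vanishing on the $j$th chord. Replace $\max(\cdot,0)$ by its convolution with an even mollifier of radius $\delta$. For small $\delta$ this gives fields $u_\delta\in\mathcal W$ that converge uniformly to $u$.

The strains $e(u_\delta)$ converge boundedly, at every point of $\Omega$, to a limit $\bar E$. On a cell, and on a side of $\Gamma$ adjacent to it, $\bar E$ is the strain of that cell. On a chord, $\bar E$ is the mean of two distinct trace-free symmetric matrices of spectral norm 1. The spectral norm is Euclidean on such matrices, so $\|\bar E\|<1$ on the chords. For every design,
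$$c(\mu,f)\ge2-\int(\xi\cdot\bar E\xi)^2d\mu\ge1.$$

Suppose $c(\mu,f)=1$. Scaling $w$ gives $|\langle f,w\rangle|\le\|\xi\cdot e(w)\xi\|_{L^2(\mu)}$. Hence there is a $g$ with $\|g\|_{L^2(\mu)}\le1$ such that
$$\langle f,w\rangle=\int g\;\xi\cdot e(w)\xi\,d\mu,\qquad w\in\mathcal W. \tag{3.3}$$
Taking $w=u_\delta$ and passing to the limit gives $\int g\,\xi\cdot\bar E\xi\,d\mu=1$. Therefore $g=\xi\cdot\bar E\xi=\pm1$ almost everywhere with respect to $\mu$. So $\mu$ does not charge the chords, and elsewhere it uses only the directions of the local frame. The projection $\sigma$ of $g\,\xi\xi^T\mu$ onto $\Omega$ carries $f$ and satisfies (3.2).

It remains to exclude material on $\Gamma$. In (3.3) take $w=\delta\chi(x/\delta)\psi(y)$, where $\chi\in C_c^\infty(\mathbb R)$, $\chi(0)=0$, $\chi'(0)=1$, and $\psi$ is a smooth vector function. Letting $\delta\to0$ gives $\sigma^+p_0+\sigma^-q_0=0$ on $x=0$, so $\sigma^\pm=0$ there. The side $x=2$ is treated in the same way. Thus $\sigma$ is admissible and $\mu=\mu(\sigma)$.

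Conversely, let $\sigma$ be admissible and carry $f$. The mass of $\mu(\sigma)$ is $\int\bar E:d\sigma=\lim\langle f,u_\delta\rangle=1$. Also, (3.3) holds with $g=\xi\cdot\bar E\xi=\pm1$, which implies $c(\mu(\sigma),f)\le\int g^2d\mu(\sigma)=1$. □

To describe the aligned self-stresses, we introduce a coordinate on the chords of the left half. Starting from $(0,s)$ and following the direction $p$ of each cell, we obtain an affine parametrization of the line of each chord. We call $s$ the *label* of the point reached. Crossing a layer along $p$ preserves the label. Crossing layer $i$ along $q$ changes the label $s$ to $g_i(s)$, where
$$g_0(s)=\lambda s-W,\qquad g_i(s)=s-\omega_i\quad(1\le i\le n),\qquad g_{n+1}(s)=s/\lambda-W. \tag{3.4}$$

To verify (3.4), note that the point with label $s$ has

* abscissa $1/4-s/101$ on $S_1$;
* ordinate $\Lambda s+\text{const}$ on each line $x=x_i$;
* abscissa $x_n+\lambda/4-s/101$ on $S_2$.

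In every layer the slopes of $p$ and $q$ differ by $\kappa+1/\kappa$. Hence the $p$-line and the $q$-line through a point at horizontal distance $b$ from $x=x_i$ meet that line at labels differing by $kb$. For $1\le i\le n$, take $b=\omega_i/k$. For layer $0$, take $b=1/4+s/101$. For layer $n+1$, a $q$-segment that ends at the label $s'$ starts at
$$s=s'+k(\lambda/4-s'/101)=\lambda(s'+W).$$
This proves (3.4). The same formulas show that, in $C_{n+5}$ and $C_{n+6}$, the $p$-line with label $s$ is $y-x=s+s_*$ for a rational constant $s_*$.

A set $\mathcal D\subset\{0,\dots,n+1\}$ describes a path that arrives at $S_1$ along $p_0$, crosses the layers in $\mathcal D$ along $q$ and the other layers along $p$, and leaves $S_2$ along $p_0$. Let $g_{\mathcal D}$ be the composition of the maps $g_i$, $i\in\mathcal D$, applied in increasing order of $i$. Let $A_{\mathcal D}$ be the product of the cosines of the turning angles of the path. Define
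$$T\varphi=\sum_{\mathcal D}\frac{A_{\mathcal D}}{g_{\mathcal D}'}\;\varphi\circ g_{\mathcal D}^{-1}. \tag{3.5}$$

**LEMMA 3.** *Let $\varphi\in L^\infty(\mathbb R)$ vanish outside $[0,1/50]$. There is exactly one aligned self-stress $\tau_\varphi$ that equals $\varphi(y-x)p_0p_0^T$ in $C_1\cup C_2$. It is linear in $\varphi$. Its components have densities bounded by $M_0\|\varphi\|_\infty$, where $M_0$ can be computed from $\omega_1,\dots,\omega_n$. Moreover,*
$$\tau_\varphi^+=(T\varphi)(y-x-s_*)\qquad\text{in }C_{n+5}\cup C_{n+6}. \tag{3.6}$$

*Proof.* On a segment running from $X$ to $X'$ in the direction of a frame vector $v$, define the stress of *amplitude* $a$ to be $a\,vv^T/|v|$ times length measure. Its pairing with $e(w)$ is $a\,v\cdot(w(X')-w(X))$.

Start a segment of amplitude 1 at $(0,s)$ in direction $p_0$, where $0\le s\le1/50$. Whenever a segment of direction $v$ and amplitude $a$ reaches a chord, continue it by two segments along the frame $p,q$ of the next cell, with amplitudes $a(v\cdot p)/2$ and $a(v\cdot q)/2$. The factors multiplying $a$ are the cosines of the turning angles. The forces at the junction balance, because $v=\frac12(v\cdot p)p+\frac12(v\cdot q)q$. All slopes are at most $\kappa$ in absolute value, so all segments stay in $|y|<3$, cross the chords in order, and end on $x=2$. This finite tree of segments is therefore a self-stress.

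Integrate it against $\varphi(s)\,ds$ to obtain $\tau_\varphi$. In a given cell, each branch of the tree sweeps out a family of parallel segments, whose transversal position is a nonconstant affine function of $s$ with rational coefficients. So $\tau_\varphi^\pm$ are finite sums of rational multiples of $\varphi$ composed with affine functions. This gives $M_0$. Summing over the branches that leave $S_2$ along $p_0$ gives (3.6).

For uniqueness, let an aligned self-stress $\tau$ vanish in $C_1,\dots,C_{j-1}$, where $j\ge3$, and extend it by zero outside $\Omega$. Let $O$ be the open half-plane to the left of the line bounding $C_j$ on the right. Within $O$, the measure $\tau$ is concentrated on $C_j$. A test field supported in $O$ vanishes on the right support, and it can be cut off near $x=0$ without being changed near $C_j$. Therefore
$$\operatorname{div}\tau=(\partial_p\tau^+)\,p+(\partial_q\tau^-)\,q=0\qquad\text{in }O,$$
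where $p,q$ is the frame of $C_j$. Thus $\tau^+$ is invariant along $p$ in $O$, and $\tau^-$ is invariant along $q$. Lines in these directions meet $O$ in half-lines, and $\tau$ has bounded support. Hence $\tau=0$ in $C_j$, and uniqueness follows by induction. □

## 4. Realization of self-similar linear systems

The sum (3.5) has $2^{n+2}$ terms. We now choose the layer widths so that, on certain intervals, only a few prescribed terms survive.

**LEMMA 4.** *Partition $\{1,\dots,n\}$ into groups $G_1,\dots,G_K$, and put*
$$D=\frac1{10\,n(4K+1)},\qquad Z_l=2(K+l)D\quad(1\le l\le K).$$
*Given rationals $d_i\in[0,D]$, let $\omega_i=d_i+Z_l$ for $i\in G_l$. Then $\sum\omega_i\le1/10$. There are positive rationals $A_1,A_2$, depending only on $n$, such that for every bounded $\varphi$ vanishing outside $[0,D]$ and almost every $r\in(0,D)$,*
$$(T\varphi)(r-Z_l)=A_1\sum_{i\in G_l}\varphi(d_i+r),\qquad 1\le l\le K, \tag{4.1}$$
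$$(T\varphi)(\lambda r-W)=\frac{A_2}{\lambda}\big(\varphi(r)+\rho\,\varphi(\rho r)\big). \tag{4.2}$$

*Proof.* We have $D\le1/50$ and $D<\omega_i\le(4K+1)D$, so $\sum\omega_i\le1/10$. The term $\mathcal D$ of (3.5) vanishes outside $g_{\mathcal D}([0,D])$.

The point $r-Z_l$ lies in $(-1/10,0)$, so $\mathcal D=\emptyset$ does not contribute there. If $\mathcal D$ contains a wedge, then $g_{\mathcal D}\le D/\lambda-W<-1/10$ on $[0,D]$, and again there is no contribution. The remaining terms are multiples of $\varphi(r-Z_l+\sum_{i\in\mathcal D}\omega_i)$. If $\mathcal D$ has at least two elements, the argument exceeds $2Z_1-Z_K=4D$. If $\mathcal D=\{i\}$ with $i\in G_{l'}$, the argument is $r+d_i+2(l'-l)D$, which lies outside $[0,D]$ unless $l'=l$.

The two neighbors of layer $i$ have the same frame. The path $\{i\}$ therefore picks up the same factor $\pm\sin2\alpha$ on entering and on leaving that layer, and
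$$A_{\{i\}}=\cos^2\alpha\,\sin^22\alpha\,\cos^{n-1}2\alpha=:A_1 .$$
This proves (4.1).

The point $\lambda r-W$ lies in $(-W,-W+D)$. If $\mathcal D$ contains no wedge, then $g_{\mathcal D}\ge-1/10$ on $[0,D]$. If it contains a wedge and any further layer, then $g_{\mathcal D}<-W$ on $[0,D]$, by (3.4) and $\omega_i>D$. Only $\{0\}$ and $\{n+1\}$ remain. They have the common weight
$$A_2=\sin\alpha\,\sin2\alpha\,\cos^n2\alpha\,\cos\alpha .$$
Their terms are $A_2\lambda^{-1}\varphi(r)$ and $A_2\lambda\,\varphi(\lambda^2r)$, which gives (4.2). □

Let $\theta$ be one of the numbers $\rho^2,\rho^4,\rho^6,\dots$. A *$\theta$-system* has unknowns $z_1,\dots,z_N\in L^\infty(0,1)$ with $0\le z_i\le1$, and finitely many constraints of the form
$$\sum_jc_j\,z_{i_j}(a_js+b_j)\ge c_0\qquad\text{for almost all }s\in J. \tag{4.3}$$
Here $J\subset(0,1)$ is an open interval, $a_j\in\{1,\theta\}$, $b_j\ge0$, and $a_jJ+b_j\subset(0,1)$. The sum is nonempty and has nonzero coefficients, and all data are rational. An equation is written as two inequalities.

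**THEOREM 1.** *From a $\theta$-system one can compute a polygonal load $f$ and positive rationals $\bar t,\eta,r_1,\dots,r_N$ with the following properties.*

(i) *$c(f)\ge1$, with equality if and only if the system is solvable.*

(ii) *If the system is solvable, there is an affine bijection $z\mapsto\mu_z$ from its solution set onto $\operatorname{Opt}(f)$. For an interval $J\subset(0,1)$, let*
$$R_i(J)=\{(x,y):\ 0<x<1/10,\ \ y-x\in r_i+\eta J\}.$$
*In $R_i((0,1))$, the design $\mu_z$ consists of bars in direction $(1,1)$ with area density $\bar t\,z_i((y-x-r_i)/\eta)$.*

(iii) *For systems that differ only in the intervals $J$ in (4.3), the numbers $\eta,r_i$ are the same, and the numbers $\bar t$ have a common positive lower bound.*

*Proof. Step 1: Reduction to one function.* Let $D>0$, to be fixed below. Put $z_{N+i}=1-z_i$, $\eta=(1-\rho)D/(2N)$, and $r_i=\rho D+(i-1)\eta$. Define $\varphi$ on $(\rho D,D)$ by
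$$\varphi(r_i+\eta s)=z_i(s),\qquad0<s<1,\quad1\le i\le2N.$$
Extend it to $(\rho\theta D,D)$ by the relation
$$\varphi(r)+\rho\,\varphi(\rho r)=0,\qquad\theta D<r<D, \tag{4.4}$$
and by zero elsewhere. Since $\theta$ is an even power of $\rho$, we have $\varphi(\theta r)=\varphi(r)/\theta$ on $(\rho D,D)$. Moreover,
$$L\le\varphi\le U, \tag{4.5}$$
where the pair of step functions $(L,U)$ equals $(0,1)$ on $(\rho D,D)$, equals $(-1/\theta,1/\theta)$ on $(\rho\theta D,\rho D)$, and equals $(0,0)$ elsewhere.

In (4.3), remove negative coefficients by writing $-z_i=z_{N+i}-1$. With $r=\theta\eta s$,
$$z_i(\theta s+b)=\varphi(r_i+\eta b+r),\qquad z_i(s+b)=\theta\,\varphi\big(\theta(r_i+\eta b)+r\big).$$
After clearing denominators and repeating terms, each constraint takes the form
$$L_l\le\sum_{i\in G_l}\varphi(d_i+r)\le U_l\qquad\text{for almost all }r\in J_l. \tag{4.6}$$
Here the index sets $G_l$ are disjoint, $d_i\in[0,D]$, and $J_l\subset(0,D)$. The upper bound is $U_l=|G_l|/\theta$, which follows from (4.5).

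We add the equations $\varphi(r_i+r)+\varphi(r_{N+i}+r)=1$ on $(0,\eta)$, which are also of the form (4.6). If the total number $n$ of terms is even, we add the redundant constraint $-1/\theta\le\varphi(r)\le1/\theta$ on $(0,D)$. The map $z\mapsto\varphi$ is now an affine bijection from the solutions of the system onto the solutions of (4.4)–(4.6).

The number $n$ of terms and the number $K$ of constraints do not depend on $D$. We may therefore fix $D$ and the layers as in Lemma 4. By (4.1) and (4.2), for $\varphi$ satisfying (4.5), conditions (4.4) and (4.6) are together equivalent to
$$L'\le T\varphi\le U'\qquad\text{almost everywhere on }\mathcal G. \tag{4.7}$$
The set $\mathcal G$ is the disjoint union of the intervals $J_l-Z_l$, on which $(L',U')=(A_1L_l,A_1U_l)$, and the interval $\lambda\cdot(\theta D,D)-W$, on which $L'=U'=0$.

*Step 2: The load.* Choose a rational $M$ that is at least $M_0/\theta$ and bounds $|L|,|U|,|L'|,|U'|$. Define an aligned stress $\sigma_0$ by the densities
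$$\sigma_0^+=\varsigma_jM,\qquad\sigma_0^-=-\varsigma_jM\qquad\text{in }C_j,$$
with the following exceptions:
$$\begin{aligned}
&\sigma_0^+=-L(y-x),\quad\sigma_0^-=0&&\text{in }C_1,\\
&\sigma_0^+=-U(y-x),\quad\sigma_0^-=0&&\text{in }C_2,\\
&\sigma_0^+=-U'(y-x-s_*)&&\text{in }C_{n+5},\text{ where }y-x-s_*\in\mathcal G,\\
&\sigma_0^+=-L'(y-x-s_*)&&\text{in }C_{n+6},\text{ where }y-x-s_*\in\mathcal G.
\end{aligned} \tag{4.8}$$
This stress is constant and rational on each of finitely many rational polygons. By the divergence theorem, the formula $\langle f_0,w\rangle=\int_\Omega\sigma_0:e(w)$, for Lipschitz $w$, defines a sum $f_0$ of uniform line loads on their edges. The resultants are rational, because the unit normal of a rational edge, multiplied by the length of the edge, is rational.

Let
$$V_0=\langle f_0,u\rangle=\sum_j\int_{C_j}2\varsigma_j(\sigma_0^+-\sigma_0^-).$$
The integrand equals $4M$ on the right half of $\Omega$ and lies in $[-2M,4M]$ on the left half. So $V_0$ is a rational number with $12M\le V_0\le48M$. Put
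$$f=f_0/V_0,\qquad\bar t=2/V_0 .$$
By Lemma 2, $c(f)\ge1$. The designs of compliance 1 are exactly the measures $\mu((\sigma_0+\tau)/V_0)$, where $\tau$ is an aligned self-stress and $\sigma_0+\tau$ is admissible.

*Step 3: The optimal designs.* Let $\tau$ be such a self-stress, extended by zero outside $\Omega$. Consider the open convex set
$$O=\{x>0,\ \ 100x+y<101/4\}.$$
It meets only the cells $C_1$ and $C_2$, which both have frame 0, and it does not meet $\Gamma$. Since $\operatorname{div}\tau=0$ in $O$, the measure $\tau^+$ depends only on $y-x$ there, and $\tau^-$ depends only on $y+x$. By (3.2) and (4.8),
$$\begin{aligned}
\tau^+&\ge L(y-x),&\tau^-&\le0&&\text{in }O\cap\{x<1/10\},\\
\tau^+&\le U(y-x),&\tau^-&\ge0&&\text{in }O\cap\{x>1/10\}.
\end{aligned}$$
On $O\cap\Omega$ we have $|y\pm x|<4$, and every line $y\pm x=s$ with $|s|<4$ crosses $x=1/10$ inside $O$. Hence both pairs of inequalities hold throughout $O$. It follows that $\tau^-=0$ and $\tau^+=\varphi(y-x)$ in $O$, for a function $\varphi$ satisfying (4.5). By Lemma 3, $\tau=\tau_\varphi$.

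Now let $\varphi$ be any function satisfying (4.5). Then $\sigma_0+\tau_\varphi$ satisfies (3.2) in $C_1$ and $C_2$. Since $|\tau_\varphi^\pm|\le M$, it also satisfies (3.2) for every component not listed in (4.8). The cells $C_{n+5}$ and $C_{n+6}$ have the signs $-1$ and $+1$. By (3.6), the remaining conditions in (3.2) are therefore exactly (4.7).

Thus $\varphi\mapsto\mu((\sigma_0+\tau_\varphi)/V_0)$ maps the solutions of (4.4)–(4.6) onto the designs of compliance 1. It is affine because the signs in (3.2) are fixed. It is injective because the density in $C_1$ is $\bar t\,(\varphi-L)(y-x)$. Since the minimum in $(M)$ is attained, and $L=0$ on $(\rho D,D)$, this proves (i) and (ii).

Finally, the intervals $J$ affect only the set $\mathcal G$. They do not affect $D$, $\eta$, $r_i$, the layers, or $M$. As $\bar t\ge1/(24M)$, (iii) follows. □

The optimal designs in Theorem 1(ii) are Michell continua of the classical kind. They have bounded density, and in each cell they consist of at most two orthogonal families of straight bars.

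## 5. Unsolvability of the layout problem

Let $\mathbb N=\{0,1,2,\dots\}$. Besides the undecidability of the halting problem, we use two classical results.

(F1) (Davis, Putnam, Robinson, and Matiyasevich; see [13].) From a program that enumerates a set $A\subset\mathbb N$, one can compute a polynomial $P$ with integer coefficients such that $m\in A$ if and only if $P(m,\nu_2,\dots,\nu_d)=0$ for some $\nu_2,\dots,\nu_d\in\mathbb N$.

(F2) (Kleene; see [19].) There are disjoint recursively enumerable sets $A,B\subset\mathbb N$ such that no decidable set contains $B$ and is disjoint from $A$.

The encoding below combines familiar devices. Words are represented by intervals, as in [15]. Polynomials are evaluated by linear recursions on words, as in the theory of rational series [20]. Inseparable sets are the usual source of closed sets without computable points; cf. [16].

Let $A,B$ be any recursively enumerable sets. Let $P,Q$ be their polynomials from (F1), written in the same $d\ge2$ variables $\nu=(\nu_1,\dots,\nu_d)$. For a suitable degree $H$, write
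$$P^2=\sum_{|\beta|\le H}P_\beta\nu^\beta,\qquad Q^2=\sum_{|\beta|\le H}Q_\beta\nu^\beta,\qquad\gamma=2^{-H}.$$
Let $F_1(\nu)=(\nu_1+1,0,\dots,0)$. For $2\le j\le d$, let $F_j$ increase $\nu_j$ by 1 and leave the other coordinates unchanged. For $|\beta|\le H$ we can expand
$$F_j(\nu)^\beta=\sum_{|\beta'|\le H}F^j_{\beta\beta'}\,\nu^{\beta'}.$$
The coefficients are nonnegative, and evaluation at $(1,\dots,1)$ shows that their sum is at most $2^H$.

Choose $\theta\in\{\rho^2,\rho^4,\dots\}$ with $d\theta<1$. Put $I=(d\theta,1)$ and $h_j(s)=\theta(s+j-1)$. Let $\mathcal S(A,B)$ be the following $\theta$-system in the unknowns $\zeta$ and $z_\beta$, $|\beta|\le H$:
$$z_0=1,\qquad z_\beta=0\quad(\beta\ne0)\qquad\text{on }I, \tag{5.1}$$
$$z_\beta\circ h_j=\gamma\sum_{\beta'}F^j_{\beta\beta'}z_{\beta'}\qquad\text{on }(0,1),\quad1\le j\le d, \tag{5.2}$$
$$\zeta\circ h_j=\gamma\,\zeta\qquad\text{on }(0,1),\quad2\le j\le d, \tag{5.3}$$
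$$\zeta\le z_0,\qquad\zeta\le\sum_\beta P_\beta z_\beta,\qquad z_0-\zeta\le\sum_\beta Q_\beta z_\beta\qquad\text{on }(0,1). \tag{5.4}$$

**LEMMA 5.** (i) *Every solution of $\mathcal S(A,B)$ has $\zeta=0$ on $\theta^mI$ for $m\in A$, and $\zeta=\gamma^m$ on $\theta^mI$ for $m\in B$.*

(ii) *The system is solvable if and only if $A\cap B=\emptyset$.*

(iii) *If it is solvable, the solution is unique if and only if $A\cup B=\mathbb N$. In that case $\zeta=0$ almost everywhere if and only if $B=\emptyset$.*

*Proof.* For words $w$ in the letters $1,\dots,d$, define
$$I_\emptyset=I,\quad I_{jw}=h_j(I_w),\qquad\nu(\emptyset)=0,\quad\nu(jw)=F_j(\nu(w)).$$
The intervals $I_w$ are disjoint, and their total length is $\sum_{l\ge0}(d\theta)^l(1-d\theta)=1$. By induction on the length $|w|$, equations (5.1) and (5.2) have the unique solution
$$z_\beta=\gamma^{|w|}\nu(w)^\beta\qquad\text{on }I_w.$$
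Its values lie in $[0,1]$ by the choice of $\gamma$.

Write $\zeta=\gamma^{|w|}\tilde\zeta$ on $I_w$. Then (5.3) says that $\tilde\zeta\circ h_j=\tilde\zeta$ for $j\ge2$. The other conditions on $\zeta$ become
$$0\le\tilde\zeta\le1,\qquad1-Q(\nu(w))^2\le\tilde\zeta\le P(\nu(w))^2\qquad\text{on }I_w. \tag{5.5}$$
Since $P$ and $Q$ take integer values, the last two inequalities are restrictive only where $Q$ or $P$ vanishes.

Call a word a *root* if it is empty or begins with the letter 1. Every word can be written uniquely as $vw$, where $w$ is a root and $v$ contains no letter 1. By (5.3), the restriction of $\tilde\zeta$ to $I_{vw}$ is a rescaled copy of its restriction to $I_w$. For a root $w$ we have $\nu(w)=(m,0,\dots,0)$ for some $m$, and as $v$ varies, $\nu(vw)$ runs through all of $\{m\}\times\mathbb N^{d-1}$.

The solutions are therefore obtained by choosing $\tilde\zeta$ independently on each root interval, subject only to
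$$0\le\tilde\zeta\le1,\qquad\tilde\zeta=0\ \text{ if }m\in A,\qquad\tilde\zeta=1\ \text{ if }m\in B.$$
The word consisting of $m$ letters 1 is a root with interval $\theta^mI$. All three assertions follow. □

We can now prove the main result.

**THEOREM 2.** *Consider problem $(M)$ in $\Omega$ with supports $\Gamma$.*

(a) *There is an $\varepsilon_0>0$ such that no algorithm returns, for every polygonal load $f$ with $c(f)=1$, a rational truss $\mu$ with $\operatorname{dist}(\mu,\operatorname{Opt}(f))\le\varepsilon_0$.*

(b) *There is a polygonal load $f^*$ with $c(f^*)=1$ such that no algorithm returns, for every $j\in\mathbb N$, a rational truss $\mu$ with $\operatorname{dist}(\mu,\operatorname{Opt}(f^*))\le2^{-j}$.*

*Proof.* Take $A,B$ from (F2). For a parallelogram $R=\{0<x<1/10,\ a<y-x<b\}$ with rational $a<b$, put
$$\psi_R=\tfrac12\max\big(0,\ \min(x,\ \tfrac1{10}-x,\ y-x-a,\ b-y+x)\big).$$
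This function is 1-Lipschitz, positive in $R$, and zero elsewhere. Its area integral, and its integral against a rational truss, are rational numbers that can be computed exactly.

We first prove (b). Let $f^*$ be the load given by Theorem 1 for $\mathcal S(A,B)$, with $\zeta$ listed as the first unknown. By Lemma 5(ii), $c(f^*)=1$. Let $\psi_m=\psi_R$ for $R=R_1(\theta^mI)$, and put
$$\delta_m=\bar t\,\gamma^m\int\psi_m\,dx\,dy>0.$$
By Theorem 1(ii) and Lemma 5(i), every $\bar\mu\in\operatorname{Opt}(f^*)$ satisfies
$$\int\psi_m\,d\bar\mu=0\quad\text{if }m\in A,\qquad\int\psi_m\,d\bar\mu=\delta_m\quad\text{if }m\in B.$$
Suppose the algorithm exists. Given $m$, use it to find a rational truss $\mu_m$ within $\delta_m/3$ of $\operatorname{Opt}(f^*)$. The set $\{m:\int\psi_m\,d\mu_m>\delta_m/2\}$ is then decidable, contains $B$, and is disjoint from $A$. This contradicts (F2).

For (a), we magnify the information on $\theta^mI$ to a fixed scale. Let $\mathcal S_m$ be the system $\mathcal S(A,B)$ with one more unknown $Y$, listed first, and the additional constraints
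$$Y(\theta s)=\gamma Y(s)\quad\text{on }(0,1),\qquad Y=\zeta\quad\text{on }\theta^mI.$$
This system is solvable. Indeed, given a solution of $\mathcal S(A,B)$, put $Y(s)=\gamma^{-m}\zeta(\theta^ms)$ on $I$ and $Y=0$ on $(\theta,d\theta)$, and extend $Y$ by the first constraint. By (5.5), $0\le Y\le1$. Every solution of $\mathcal S_m$ has $Y=0$ on $I$ if $m\in A$, and $Y=1$ on $I$ if $m\in B$.

Let $f_m$ be the load given by Theorem 1 for $\mathcal S_m$, so that $c(f_m)=1$. The systems $\mathcal S_m$ differ only in their intervals. By Theorem 1(iii), the parallelogram $R=R_1(I)$ does not depend on $m$, and $\bar t\ge t_0$ for a fixed rational $t_0>0$. Put
$$\varepsilon_0=\tfrac13\,t_0\int\psi_R\,dx\,dy.$$
For every $\bar\mu\in\operatorname{Opt}(f_m)$, the integral $\int\psi_R\,d\bar\mu$ is $0$ if $m\in A$ and at least $3\varepsilon_0$ if $m\in B$. Suppose an algorithm returned trusses $\mu_m$ within $\varepsilon_0$ of $\operatorname{Opt}(f_m)$. Then $\{m:\int\psi_R\,d\mu_m>3\varepsilon_0/2\}$ would be a decidable set contradicting (F2). □

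The proof uses only the spatial distribution of material, and the form of the output is unimportant. The same argument applies to a pixel image, or to any other description from which the integrals of the functions $\psi_R$ can be approximated to a prescribed accuracy.

**THEOREM 3.** *Each of the following questions about problem $(M)$ in $\Omega$ with supports $\Gamma$ is undecidable.*

(a) *Given a polygonal load with $c(f)\ge1$, is $c(f)=1$?*

(b) *Given a polygonal load with $c(f)=1$, is the optimal design unique?*

(c) *Given a polygonal load with $c(f)=1$ and a unique optimal design, and given a rational open parallelogram, does the optimal design place any material in the parallelogram?*

*Proof.* Given a Turing machine, let $\mathcal H$ be the set of $m$ such that the machine halts on the empty input within $m$ steps. This set is decidable, uniformly in the machine, and it is empty exactly when the machine never halts. We apply Theorem 1 and Lemma 5 to three systems, with $\zeta$ as the first unknown.

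For $\mathcal S(\mathbb N,\mathcal H)$, we have $c(f)=1$ exactly when $\mathcal H=\emptyset$. For $\mathcal S(\mathbb N\setminus\mathcal H,\emptyset)$, we have $c(f)=1$, and the optimal design is unique exactly when $\mathcal H=\emptyset$. For $\mathcal S(\mathbb N\setminus\mathcal H,\mathcal H)$, we have $c(f)=1$ and the optimal design is unique; it leaves $R_1((0,1))$ empty exactly when $\mathcal H=\emptyset$. A decision procedure for any of the three questions would therefore solve the halting problem. □

## 6. Consequences for ground structure computations

Let $1/h$ be a positive integer. Take the nodes $(h\mathbb Z)^2\cap\Omega$, fix those on $\Gamma$, and admit all connecting bars. Divide each grid square by its diagonal in direction $(1,1)$, and let $\Pi_h$ denote piecewise linear interpolation on these triangles. A load $f$ is transferred to the nodes as the functional $u\mapsto\langle f,\Pi_hu\rangle$.

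Let $c_h$ be the resulting value of $(P)$. By the displacement formulation of Ben-Tal and Bendsøe [3, §2 and Theorem 1], and by homogeneity,
$$c_h=V_h^2,\qquad V_h=\max\{\langle f,\Pi_hu\rangle:\ |\varepsilon_i(u)|\le1\text{ for all }i\}. \tag{6.1}$$
For a polygonal load this is a rational linear program. If $V_h>0$, the absolute values of its optimal multipliers, divided by $V_h$, are optimal bar volumes. An optimal rational truss can thus be computed exactly for each $h$.

**THEOREM 4.** *Let $f$ be a polygonal load, and let $\mu_h$ be any optimal trusses on these ground structures.*

(a) *There is a constant $C$, depending on $f$, such that $|c_h-c(f)|\le Ch^{1/12}$. Moreover, $\operatorname{dist}(\mu_h,\operatorname{Opt}(f))\to0$ as $h\to0$.*

(b) *Let $f=f^*$, and suppose that the $\mu_h$ are rational trusses computed from $h$ by an algorithm. Then there is no computable sequence of grid spacings $h(j)$ such that $\operatorname{dist}(\mu_{h(j)},\operatorname{Opt}(f^*))\le2^{-j}$ for all $j$.*

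*Proof.* Part (b) follows from Theorem 2(b). For (a), put
$$V=\sup\{\langle f,w\rangle:\ w\in\mathcal W,\ \|e(w)\|\le1\text{ on }\Omega\}.$$
Testing with multiples of such fields gives $c(f)\ge V^2$. By Korn's inequality in $L^4$ and Morrey's inequality, every Lipschitz field $w$ that vanishes on $\Gamma$ satisfies
$$|w(a)-w(b)|\le C\|e(w)\|_\infty|a-b|^{1/2},\qquad a,b\in\Omega. \tag{6.2}$$
In particular, $V$ is finite. For $w\in\mathcal W$, the bar strain $\varepsilon_i(w)$ is the mean of $\xi\cdot e(w)\xi$ along the bar. So the nodal values of any competitor for $V$ are feasible in (6.1), and (6.2) gives $V_h\ge V-Ch^{1/2}$.

Conversely, let $v$ be the interpolant of a maximizer in (6.1). The three edges of each triangle are bars, so $\|e(v)\|_\infty\le C$. By (6.2), $V_h\le C$. We claim that
$$|(v(a)-v(b))\cdot\xi|\le|a-b|+Ch^{1/2},\qquad\xi=\frac{a-b}{|a-b|}. \tag{6.3}$$
Replacing $a,b$ by nearest nodes $a',b'$ changes $v(a)-v(b)$ by at most $Ch^{1/2}$. This settles the case $a'=b'$. Otherwise $|a'-b'|\ge h$, and the direction $\xi'$ of $a'-b'$ satisfies $|\xi-\xi'|\le Ch/|a'-b'|$. By (6.2), replacing $\xi$ by $\xi'$ costs at most $Ch\,|a'-b'|^{-1/2}\le Ch^{1/2}$. The constraint for the bar from $a'$ to $b'$ now gives (6.3).

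Extend $v$ by zero to the strip $|y|\le3$. Cutting segments at $\Gamma$ shows that (6.3) remains valid there. Let $v_\delta$ be a mollification of $v$ with radius $\delta=h^{1/6}$. Where it is defined, it satisfies (6.3) and $|\nabla e(v_\delta)|\le C/\delta$. Applying (6.3) to segments of length $\ell=h^{1/3}$ gives
$$\|e(v_\delta)\|\le1+Ch^{1/2}/\ell+C\ell/\delta\le1+C\delta\qquad\text{for }|y|\le3-2\delta.$$
Let $\Phi(x,y)=((1+\delta)x-\delta,\ (1-2\delta/3)y)$ and $w=(\nabla\Phi)^T\,v_\delta\circ\Phi$. Then $w\in\mathcal W$ and $e(w)=(\nabla\Phi)^T(e(v_\delta)\circ\Phi)\nabla\Phi$. Hence $\|e(w)\|\le1+C\delta$ and $|w-v|\le C\delta^{1/2}$ on $\Omega$. It follows that $V\ge V_h-Ch^{1/12}$, and so
$$|c_h-V^2|\le Ch^{1/12}.$$

Finally, for $w\in\mathcal W$, Jensen's inequality on each bar gives
$$c_h\ge2\langle f,\Pi_hw\rangle-\int(\xi\cdot e(w)\xi)^2\,d\mu_h .$$
Every weak limit point $\mu$ of the $\mu_h$ therefore satisfies $c(\mu,f)\le V^2\le c(f)$. Thus $c(f)=V^2$ and $\mu\in\operatorname{Opt}(f)$. Compactness of the set of designs completes the proof. □

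The exponent $1/12$ has not been optimized; what matters here is the contrast between the two parts of Theorem 4. For the load $f^*$, the optimal compliance is known exactly, every finite problem can be solved exactly, and the computed trusses do approach the optimal set. Yet their distance from that set is not $O(h^a)$ for any $a>0$, it is not $O(1/\log\log(1/h))$, and no stopping rule can guarantee every prescribed accuracy. The insensitivity of the compliance to the design, observed experimentally in [3], can thus exceed every computable bound.

The construction uses interior line loads to change the signs of the bar forces at the chords, and it uses the second support to absorb the branches of the self-stress. Whether the optimal layout for finitely many rational point loads is always computable is left open.
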